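\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bin}{Bin}
\DeclareMathOperator{\arsinh}{arsinh}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\newcommand\WD{\textsc{Window-Decomp}}

\title{The Sample Complexity of Binomial HMMs at Every Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study parameter estimation for Binomial Hidden Markov Models with $m$ states whose success probabilities differ by at least $q$. Zhang, Mukamel and Chaudhuri gave a spectral algorithm that is consistent when the coverage, or number of trials per position, is at least $512/q^2$. We remove the condition on the coverage and determine the logarithm of the minimax sample complexity up to an absolute constant factor. The result is uniform in the number of states, the gap, the coverage and a conditioning parameter $\sigma\le(4m)^{-3}$. The upper bound is attained by a spectral algorithm whose running time is polynomial in the sample size and the coverage. The lower bound applies to all estimators and to sequences of any length. In particular, polynomially conditioned models can be learned from $\poly(m)$ observations if and only if the coverage is $\Omega(1/(q^2\log m))$.
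\end{abstract}

\section{Introduction}

Bisulfite sequencing reports two numbers at each position of a genome: the coverage $c$, which counts the reads at that position, and the number $\mu_t$ of reads that are methylated. A Binomial HMM explains such data by a hidden Markov chain $h_t$ on $m$ states, with $\mu_t\sim\bin(c,p_{h_t})$. The task is to estimate the methylation probabilities and the dynamics of the chain.

Zhang, Mukamel and Chaudhuri~\cite{ZMC18} solved this task by decomposing a moment tensor of three consecutive observations. Their consistency theorem requires $c\ge512/q^2$, where $q$ is the smallest gap between two methylation probabilities. This is roughly the coverage at which one observation reveals its hidden state. For six states it means $c\ge 12800$, whereas they report a typical coverage of about $30$.

The difficulty at low coverage is quantitative. The model is identifiable for every $c\ge1$ when the transition matrix is invertible and ergodic~\cite{AHL16}, but that argument gives no sample bound. Sharp dependence on the separation is known for two states~\cite{AGN23}, and for Gaussian HMMs with a given number of states~\cite{PLRH26}. Those results do not describe how coverage trades against data as the number of states grows.

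We determine this tradeoff. Our algorithm combines a new feature map with long windows of observations. Its analysis rests on an expansion inequality, which says that each additional group of reads reveals a definite fraction of the directions of $\R^m$ that are still hidden, however the transition matrix has rearranged them. We then construct transition matrices that rearrange these directions as badly as the inequality allows, which gives a matching lower bound. For example, with evenly spread probabilities, polynomial conditioning and $c=m$, the sample complexity is $\exp(\Theta(\sqrt m\log^{3/2}m))$.

\section{Preliminaries}

\subsection{The Generative Model}

A model is a triple $(\pi,T,p)$. The first state has distribution $\pi$, and $T_{i,j}=\P(h_{t+1}=i\mid h_t=j)$. Given the states, the counts $\mu_t\sim\bin(c,p_{h_t})$ are independent. We label the states so that $p_1<\dots<p_m$. The coverage $c\ge1$ is fixed. Our upper bound also applies to coverages that are at least $c$ and independent of the states, by subsampling reads.

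\begin{assumption}\label{ass}
For known $m\ge2$ and $q,\sigma\in(0,1/m]$,
\[ \min_{i\ne j}|p_i-p_j|\ge q,\qquad \sigma_{\min}(T)\ge\sigma,\qquad \min_i\pi_i\ge\sigma. \]
\end{assumption}

Every model with distinct $p_i$, invertible $T$ and positive $\pi$ satisfies this assumption for some $q$ and $\sigma$. We do not assume stationarity or mixing.

\subsection{Notation}

The $i$-th column of a matrix $A$ is $A^i$. The operator, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. For symmetric $A$, the $j$-th largest eigenvalue is $\lambda_j(A)$. We write $\one$ for the all-ones vector, $A\circ B$ for the entrywise product and $A^{\circ n}$ for the entrywise power. By the Schur product theorem, $A\mapsto K\circ A$ preserves the semidefinite order whenever $K\succeq0$. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

Our bounds are expressed through
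\[ L:=\ln\frac1\sigma,\qquad \rho:=q\sqrt{1+\frac cL},\qquad \Lambda(x):=\min\Big\{m,\frac1x\Big\}\big(2+|\ln(mx)|\big), \]
and
\begin{equation}\label{eq:psi}
\Psi:=L+\frac{mL}{c}+\min\Big\{\frac1{cq^2},\ \Lambda(\rho)\Big\}.
\end{equation}
Let $\omega(x)=1+\ln(1/x)$ for $x\le1$ and $\omega(x)=1/x$ for $x\ge1$. Then
\begin{equation}\label{eq:lambda}
\Lambda(x)=\int_0^m\omega(xt)\,dt=\frac1x\int_0^{mx}\omega(t)\,dt.
\end{equation}
Hence $\Lambda$ is decreasing, $\Lambda(x/a)\le a\Lambda(x)$ for $a\ge1$, and $\Lambda(x)\ge\omega(x)$.

\subsection{Background: Spectral Learning with Feature Maps}

The method of~\cite{ZMC18} replaces each count by a feature vector $\phi(\mu_t)\in\R^D$ and applies the tensor algorithm of~\cite{AGHKT14} to independent triples of observations. It needs the matrix with columns $\E[\phi(\mu_t)\mid h_t=i]$ to have rank $m$. Their Theorem~1 verifies this for a discretized Beta density when $c\ge512/q^2$ and $D\ge4/q$. Their Theorem~2 deduces consistency as the sample size and $D$ grow. When $c<m-1$, no feature map of a single count can satisfy this rank condition, since the count takes only $c+1$ values.

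\section{Algorithm}

Our algorithm, \WD, has two integer parameters $n\le c$ and $\ell$. It receives $M$ independent windows $(\mu_1,\dots,\mu_{2\ell+1})$. Put
\[ c_0:=\lfloor c/n\rfloor,\qquad y_i:=\sqrt{c_0}\,p_i,\qquad \Delta:=\min\{1,q\sqrt{c_0}\}. \]
The numbers $y_i$ are at least $\Delta$ apart.

\subsection{Key Components}

\paragraph{Modification 1: Tent Map.}
For $s=0,\dots,\lceil\sqrt{c_0}\rceil$, let $f_s(z)=(1-|z/\sqrt{c_0}-s|)_+$. For a count $z\in\{0,\dots,c_0\}$, define
\[ u_s(z):=\frac z{c_0}f_s(z-1)+\Big(1-\frac z{c_0}\Big)f_s(z),\qquad v_s(z):=\frac z{\sqrt{c_0}}f_s(z-1)-s\,u_s(z). \]
The Tent Map is $\phi(z):=(1,u(z),v(z))\in\R^D$, where $D=2\lceil\sqrt{c_0}\rceil+3$. Let $C^i=(1,b^i,g^i)$ be its mean under $\bin(c_0,p_i)$. The map is designed so that
\begin{equation}\label{eq:tent}
g^i_s=(y_i-s)\,b^i_s
\end{equation}
holds exactly, while $\|\phi\|_2\le3$ for every $c_0$ (Lemma~\ref{lem:tent}).

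\paragraph{Modification 2: Read Splitting and Windows.}
At position $t$, place $\mu_t$ ones uniformly at random in $c$ slots, and form $n$ disjoint groups of $c_0$ slots. Given $h_t$, the group counts $z_{t,1},\dots,z_{t,n}$ are independent $\bin(c_0,p_{h_t})$ variables. Set
\[ \psi_t:=\phi(z_{t,1})\otimes\dots\otimes\phi(z_{t,n}),\qquad X_t:=\psi_1\otimes\dots\otimes\psi_t,\qquad Y_t:=\psi_{t+1}\otimes\dots\otimes\psi_{t+\ell}, \]
with $X_0=1$. We place $X_0,\dots,X_\ell$ in consecutive disjoint coordinate blocks of one Euclidean space. The algorithm computes the empirical versions $\hat P,\hat P_j$ of
\[ P:=\sum_{t=0}^\ell\E[Y_tX_t^\top],\qquad P_j:=\sum_{t=0}^\ell\E[\phi_j(z_{t+1,1})\,Y_{t+1}X_t^\top]\quad(1\le j\le D). \]
Define the past and future feature matrices by $U^i:=\sum_{t=0}^\ell\E[X_t1\{h_{t+1}=i\}]$ and $V^i:=\E[Y_0\mid h_1=i]$. The Markov property gives
\begin{equation}\label{eq:factor}
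P=VU^\top,\qquad P_j=VT\diag(C_{j,1},\dots,C_{j,m})U^\top.
\end{equation}

\paragraph{Modification 3: Recovery of the Chain.}
We use observable operators and a random diagonalization, as in~\cite{MR06,HKZ12,HGKD16}. Let $R_1,R_2$ contain the top $m$ left and right singular vectors of $\hat P$. Compute
\[ \hat J:=R_2(R_1^\top\hat PR_2)^{-1},\qquad \hat N_j:=R_1^\top\hat P_j\hat J,\qquad \hat\alpha:=R_1^\top\hat Pe_1,\qquad \hat\beta^\top:=e_1^\top\hat P\hat J, \]
where $e_1$ is the first coordinate vector. Draw a standard Gaussian $a\in\R^D$, and let $\hat E_1,\dots,\hat E_m$ be the spectral projectors of $\hat N_1^{-1}\sum_ja_j\hat N_j$. Then set
\begin{equation}\label{eq:est}
\hat\pi_i:=\hat\beta^\top\hat E_i\hat\alpha,\qquad
\hat T_{i,j}:=\frac{\hat\beta^\top\hat E_i\hat N_1\hat E_j\hat\alpha}{\hat\pi_j},\qquad
\hat C_{j,i}:=\frac{\hat\beta^\top\hat N_j\hat E_i\hat\alpha}{\hat\pi_i}.
\end{equation}
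If an inverse does not exist, or the eigenvalues are not real and simple, the output is arbitrary.

\paragraph{Modification 4: Recovery of the Binomial Probabilities.}
Write $\hat C^i=(\hat C_{1,i},\hat b^i,\hat g^i)$, choose $s$ to maximize $\hat b^i_s$, and set
\begin{equation}\label{eq:phat}
\hat p_i:=\frac{s+\hat g^i_s/\hat b^i_s}{\sqrt{c_0}}.
\end{equation}
By~\eqref{eq:tent}, this formula has no discretization bias. Sort the states by $\hat p_i$. To reach confidence $1-\delta$, run the procedure on $O(\ln(2/\delta))$ disjoint batches and return entrywise medians.

\subsection{Running Time}

The tensor products need not be formed. All matrices above act on the spans of $e_1$ and the observed vectors $X_t$ or $Y_t$, which have dimension $O(M\ell)$. An inner product of two such vectors is zero or a product of at most $n\ell$ inner products in $\R^D$. We can therefore compute with Gram matrices, as in~\cite{SADX14}. With matrix decompositions counted at their usual cubic cost, this takes $\poly(M,\ell,m,c)$ arithmetic operations.

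\section{Performance Guarantees}

Our first result shows that the window features satisfy a quantitative rank condition at every coverage.

\begin{theorem}[Window rank condition]\label{thm:rank}
There are explicit $n$ and $\ell$, depending only on $(m,q,c,\sigma)$, with
\[ n\ell+\ell L+\ln(1/\Delta)=O(\Psi), \]
such that $\sigma_{\min}(U),\sigma_{\min}(V)\ge e^{-O(\Psi)}$ for every model satisfying Assumption~\ref{ass}.
\end{theorem}

\begin{theorem}[Sample complexity of \WD]\label{thm:upper}
Let $c\ge1$ and $\epsilon,\delta\in(0,1)$, and suppose Assumption~\ref{ass} holds. Given
\[ M=e^{O(\Psi)}\,\epsilon^{-2}\ln(2/\delta) \]
independent windows of length $O(\Psi/L)$, with probability at least $1-\delta$ the output of \WD\ satisfies
\[ \|\hat p-p\|_2\le\epsilon q,\qquad\|\hat T-T\|_F\le\epsilon,\qquad\|\hat\pi-\pi\|_2\le\epsilon. \]
\end{theorem}

If $c\ge512/q^2$, then $\Psi=O(L)$. In the setting of~\cite{ZMC18}, the theorem thus needs only $\poly(1/\sigma)\epsilon^{-2}\ln(2/\delta)$ windows of bounded length. The next theorem shows that the exponent $\Psi$ is optimal at every coverage.

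\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge3$, $c\ge1$, $q\le1/m$ and $\sigma\le(4m)^{-3}$. Suppose an estimator receives independent sequences of any prescribed lengths, with $M_{\rm tot}$ positions in total. Suppose that for every model satisfying Assumption~\ref{ass}, with probability at least $2/3$ it recovers $T$ up to relabeling with Frobenius error at most $1/20$. Then $M_{\rm tot}\ge e^{\Omega(\Psi)}$. This holds even if $p$ is known and the chain is stationary.
\end{theorem}

For $m\ge3$ and $\sigma\le(4m)^{-3}$, the minimax number of observed positions at accuracy $1/20$ is therefore $e^{\Theta(\Psi)}$. We do not match the constants in the exponent, and for $\sigma>(4m)^{-3}$ we claim only the upper bound. Table~\ref{tab} evaluates $\Psi$ for evenly spread probabilities.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|ll|}
\hline
Coverage & Order of the logarithm of the sample complexity\\
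\hline
$1\le c\le\log m$ & $(m\log m)/c$\\
$\log m\le c\le m^2/\log^3m$ & $m\sqrt{(\log m)/c}\;\log(2c/\log m)$\\
$m^2/\log^3m\le c\le m^2/\log m$ & $m^2/c$\\
$c\ge m^2/\log m$ & $\log m$\\
\hline
\end{tabular}
\caption{The four regimes for $q=1/m$, $\sigma=m^{-4}$ and large $m$. The guarantee of~\cite{ZMC18} starts at $c=512m^2$.}
\label{tab}
\end{table}

\begin{corollary}
Fix $a>3$ and let $\sigma=m^{-a}$. As $m\to\infty$, the models of Assumption~\ref{ass} can be learned to accuracy $1/20$ from $\poly(m)$ positions if and only if $c=\Omega(1/(q^2\log m))$.
\end{corollary}
\begin{proof}
Here constants may depend on $a$ and on the polynomial. If $1/(cq^2)=O(\log m)$, then $c=\Omega(m)$ and $\Psi=O(\log m)$. Conversely, suppose $\Psi=O(\log m)$. Either $1/(cq^2)=O(\log m)$, or $\Lambda(\rho)=O(\log m)$. In the second case $\rho\ge m^{-1/2}$ for large $m$, so $\Lambda(\rho)\ge(\ln m)/(2\rho)$. Then $\rho=\Omega(1)$, and hence $cq^2=\Omega(\log m)$.
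\end{proof}

\section{Related Work}

The model and the use of feature maps come from~\cite{ZMC18}, which builds on~\cite{HKZ12,AGHKT14}. Kontorovich, Nadler and Weiss~\cite{KNW13} estimate the transitions of a parametric HMM once its emissions are approximately known, with bounds in terms of singular values of emission matrices.

Long windows are a standard response to linearly dependent emissions. Alexandrovich, Holzmann and Leister~\cite{AHL16} show that $m-1$ observations on either side of a state give full rank when the emissions are distinct and the chain is stationary, ergodic and invertible. Theorem~\ref{thm:rank} is a quantitative counterpart for binomial emissions. Huang et al.~\cite{HGKD16} treat generic parameters, and Sharan et al.~\cite{SKLV17} treat sparse transitions with random emissions. Zhang et al.~\cite{ZAZJ26} obtain finite-sample recovery for overcomplete models, taking a lower bound on a multi-step singular value as an assumption.

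Abraham, Gassiat and Naulet~\cite{AGN23} find minimax rates for two-state multinomial HMMs. Pham et al.~\cite{PLRH26} find the sharp powers of the separation in inverse inequalities for Gaussian HMMs on a fixed horizon. These papers give exact exponents for a given number of states. Our exponent is sharp up to a constant factor, but uniformly in $m$ and over all horizons.

For mixtures of $m$ product distributions with gap $q$, Gordon et al.~\cite{GJMRS23} prove an upper bound of $(1/q)^{O(m)}$ and, extending~\cite{RSS14}, a lower bound of $(1/(mq))^{\Omega(m)}$. Our single-cluster lower bounds use the same idea of matching moments. Lemma~\ref{lem:single} adapts the localized interpolation used in super-resolution~\cite{LL21}. Lemma~\ref{lem:decay} follows the polynomial approximation argument for the decay of matrix functions~\cite{BG99}. To our knowledge, the expansion inequality (Lemma~\ref{lem:expand}) and the many-cluster construction (Appendix~\ref{sec:many}) are new. Together they determine the second regime of Table~\ref{tab}.

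\newpage
\appendix

\section{Sample Complexity -- Proof of Theorem~\ref{thm:upper}}

We deduce Theorem~\ref{thm:upper} from Theorem~\ref{thm:rank}, which is proved in Appendix~\ref{sec:rank}.

\subsection{Properties of the Tent Map}

\begin{lemma}\label{lem:tent}
Equation~\eqref{eq:tent} holds. Moreover:
\begin{enumerate}
\item $\|u(z)\|_2\le1$, $\|v(z)\|_2\le5/2$ and $\|\phi(z)\|_2\le3$.
\item $b^i$ is a probability vector with $\max_sb^i_s\ge\|b^i\|_2^2\ge1/4$ and $(y_i-s)^2b^i_s\le2$.
\item $(y_i-y_j)\langle b^i,b^j\rangle=\langle g^i,b^j\rangle-\langle b^i,g^j\rangle$.
\item $\|C^i-C^j\|_2\ge\Delta/24$ for $i\ne j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z\sim\bin(c_0,p_i)$ and $z'\sim\bin(c_0-1,p_i)$. Every function $f$ satisfies
\[ \E[(z/c_0)f(z-1)]=p_i\,\E f(z'),\qquad \E[(1-z/c_0)f(z)]=(1-p_i)\,\E f(z'). \]
This gives $b^i_s=\E f_s(z')$ and~\eqref{eq:tent}. Item 3 follows from~\eqref{eq:tent}.

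For $0\le z\le c_0$, the vector $(f_s(z))_s$ is the law of the unbiased random rounding of $z/\sqrt{c_0}$ to an adjacent integer. So $u(z)$ is a probability vector. Also,
\[ v_s(z)=\Big(\frac z{\sqrt{c_0}}-s\Big)f_s(z)+(\sqrt{c_0}-s)\frac z{c_0}\big(f_s(z-1)-f_s(z)\big). \]
The first term has $\ell_1$ norm at most $1/2$. The second has $\ell_1$ norm at most $2$, because $|\sqrt{c_0}-s|\le\sqrt{c_0}$ and $\sum_s|f_s(z-1)-f_s(z)|\le2/\sqrt{c_0}$ for $z\ge1$. This proves item 1.

Let $S,S'$ be independent with law $b^i$. Then $\mathrm{Var}(S)\le\mathrm{Var}(z')/c_0+1/4\le1/2$, so $\P(|S-S'|\ge2)\le1/4$. By Cauchy--Schwarz, each value of $S-S'$ has probability at most $\|b^i\|_2^2$. Hence $3\|b^i\|_2^2\ge3/4$. Since $|\E S-y_i|\le1$, we also have $\E(S-y_i)^2\le2$. This proves item 2.

For item 4, we may assume $d:=\|C^i-C^j\|_2\le1/8$, so that $\langle b^i,b^j\rangle\ge1/8$. By item 3,
\[ \Delta/8\le|\langle g^i,b^j-b^i\rangle-\langle b^i,g^j-g^i\rangle|\le3d.\qedhere \]
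\end{proof}

\subsection{Recovering the Chain and the Expected Features}

Choose $n,\ell$ as in Theorem~\ref{thm:rank}. Let $\Xi=e^{O(\Psi)}$ be the largest of
\[ 1/\sigma,\quad 1/\Delta,\quad 1/\sigma_{\min}(U),\quad1/\sigma_{\min}(V),\quad m(\ell+1)3^{2n\ell+1}. \]
Then $\Xi$ also bounds $\|U\|$ and $\|V\|$.

\begin{lemma}\label{lem:perturb}
There is an absolute constant $k_0$ with the following property. On a batch of $M_0\ge\Xi^{2k_0}$ windows, with probability at least $0.9$, every entry of $\hat\pi,\hat T,\hat C$ has error at most $\Xi^{k_0}/\sqrt{M_0}$ after a common relabeling.
\end{lemma}
\begin{proof}
Let
\[ \zeta^2:=\|\hat P-P\|_F^2+\sum_j\|\hat P_j-P_j\|_F^2+\Big\|\sum_ja_j(\hat P_j-P_j)\Big\|_F^2. \]
The contribution of one window to $P$, or to the array $(P_j)_j$, has Frobenius norm at most $\Xi$. So $\E\zeta^2\le3\Xi^2/M_0$. Put $\theta_i=\langle a,C^i\rangle$. By Markov's inequality, Lemma~\ref{lem:tent} and the bound on the Gaussian density, with probability at least $0.9$,
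\[ \zeta\le\frac{10\,\Xi}{\sqrt{M_0}},\qquad\max_i|\theta_i|\le20\sqrt m,\qquad\min_{i\ne j}|\theta_i-\theta_j|\ge\gamma:=\frac\Delta{400m^2}. \]
We work on this event. Taking $k_0$ large makes $\zeta$ smaller than any fixed power of $1/\Xi$.

By~\eqref{eq:factor}, the $m$-th singular value of $P$ is at least $\Xi^{-2}$. Two applications of Weyl's inequality give $\sigma_{\min}(R_1^\top PR_2)\ge\Xi^{-2}-2\zeta\ge\Xi^{-2}/2$. Therefore $\tilde V:=R_1^\top V$ satisfies $\|\tilde V\|\le\Xi$ and $\|\tilde V^{-1}\|\le2\Xi^3$.

Define $J,N_j,\alpha,\beta$ as in the algorithm, with the same $R_1,R_2$ but with the true moments. Then $U^\top J=\tilde V^{-1}$. The first rows of $U$ and $V$ are $\pi^\top$ and $\one^\top$, so
\[ N_j=\tilde VT\diag(C_{j,1},\dots,C_{j,m})\tilde V^{-1},\qquad\alpha=\tilde V\pi,\qquad\beta^\top=\one^\top\tilde V^{-1}. \]
In particular $N_1=\tilde VT\tilde V^{-1}$, and $N:=N_1^{-1}\sum_ja_jN_j=\tilde V\diag(\theta)\tilde V^{-1}$. The spectral projectors of $N$ are $E_i=\tilde Ve_ie_i^\top\tilde V^{-1}$. Since $\one^\top T=\one^\top$, the formulas~\eqref{eq:est} are exact when the hats are removed.

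The quantities $J,N_j,\alpha,\beta,N_1^{-1},N$ have norm $\Xi^{O(1)}$. By the identity $\hat A^{-1}-A^{-1}=\hat A^{-1}(A-\hat A)A^{-1}$, their empirical versions have error $\Xi^{O(1)}\zeta$. On the circle $|z-\theta_i|=\gamma/3$ we have $\|(zI-N)^{-1}\|\le6\Xi^4/\gamma$, so the resolvent there also changes by $\Xi^{O(1)}\zeta$. Integrating the resolvent shows that the circle encloses exactly one eigenvalue of the empirical matrix, and that its projector is within $\Xi^{O(1)}\zeta$ of $E_i$. This eigenvalue is real because the matrix is real. Substituting into~\eqref{eq:est} and using $\pi_i\ge1/\Xi$ proves the lemma.
\end{proof}

\subsection{Putting It Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose the entries of $\hat C$ have error at most $\xi\le1/32$. The index $s$ in~\eqref{eq:phat} then has $b^i_s,\hat b^i_s\ge1/8$. By~\eqref{eq:tent},
\[ |\hat p_i-p_i|=O(\xi/\sqrt{c_0})=O(\xi q/\Delta). \]
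Take $M_0=\Xi^{O(1)}\epsilon^{-2}$ in Lemma~\ref{lem:perturb}. With probability at least $0.9$, all entries of $\hat\pi$, $\hat T$ and $\hat p/q$ have error at most $\epsilon/(3m)$, and sorting by $\hat p$ gives the correct labels. By Hoeffding's inequality, more than half of the $O(\ln(2/\delta))$ batches have this property with probability at least $1-\delta$. The medians then obey the same entrywise bounds, which imply the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{sec:rank}

Let $K:=C^\top C$ and $F_{i,j}:=\langle b^i,b^j\rangle$. Then $K\succeq\one\one^\top+F$ and $K_{i,i}\le9$. Adding one group of reads to a tensor feature multiplies its Gram matrix entrywise by $K$. We study the effect of this operation on small eigenvalues.

\subsection{An Expansion Inequality}

We use the Hilbert inequality of Montgomery and Vaughan~\cite{MV74}. If $y_1,\dots,y_m$ are real numbers at least $\Delta$ apart, then the matrix with entries $H_{i,j}=1/(y_i-y_j)$ for $i\ne j$ and $H_{i,i}=0$ satisfies $\|H\|\le3.15/\Delta$. Put $\kappa:=\Delta/2200$.

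\begin{lemma}\label{lem:expand}
Let $\Pi$ be an orthogonal projection on $\R^m$ of rank $m-k$, where $k\ge1$. There is an integer $r$ with $\kappa k\le r\le k$ such that
\[ \lambda_{m-k+r}\big(K\circ(\Pi+\one\one^\top)\big)\ge\frac13\Big(\frac{\kappa k}r\Big)^4. \]
\end{lemma}
\begin{proof}
Let $B_s=\diag(b^1_s,\dots,b^m_s)$ and $\Gamma_s=\diag(g^1_s,\dots,g^m_s)$. Then $\sum_sB_s^2\preceq I$ and $\sum_s\Gamma_s^2\preceq(5/2)^2I$. Let $F_0$ be the diagonal part of $F$. Item 3 of Lemma~\ref{lem:tent} says that
\begin{equation}\label{eq:comm}
F-F_0=\sum_s(\Gamma_sHB_s-B_sH\Gamma_s).
\end{equation}
Hence $\|F\|\le1+5\|H\|\le17/\Delta$. The matrix $W:=K\circ\Pi+(\Delta/17)F$ therefore satisfies
\[ \Pi\preceq W\preceq10I,\qquad W\preceq K\circ(\Pi+\one\one^\top). \]
Put $Q=I-\Pi$ and $\tau=\tr\big((QWQ)^{1/2}\big)$.

\emph{Step 1: $\tau\ge\Delta k/332$.} First,
\begin{equation}\label{eq:first}
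\tr(QF)\le\frac{17}\Delta\tr(QWQ)\le\frac{17\sqrt{10}}\Delta\,\tau\le\frac{54\tau}\Delta.
\end{equation}
Let $X$ be the vertical stack of all the matrices $\Pi B_sQ$ and $\Pi\Gamma_sQ$. Then $X^\top X=Q(K\circ\Pi)Q\preceq QWQ$. So $\|X\|_*\le\tau$, and also $\|X\|\le3$. Since diagonal matrices commute, we can define
\[ Z:=\sum_s(B_sQ\Gamma_s-\Gamma_sQB_s)=\sum_s(\Gamma_s\Pi B_s-B_s\Pi\Gamma_s). \]
We bound the three terms of $Z=ZQ+QZ\Pi+\Pi Z\Pi$. By the second expression, $ZQ$ is a block row of norm at most $3$ times $X$. Thus $\|ZQ\|_*\le3\tau$. Since $Z$ is antisymmetric, $\|QZ\Pi\|_*=\|\Pi ZQ\|_*\le3\tau$. By the first expression,
\[ \|\Pi Z\Pi\|_*\le2\sum_s\|\Pi B_sQ\|_F\|\Pi\Gamma_sQ\|_F\le\|X\|_F^2\le3\tau. \]
Hence $\|Z\|_*\le9\tau$. Equation~\eqref{eq:comm} now gives
\[ |\tr(Q(F-F_0))|=|\tr(HZ)|\le29\tau/\Delta. \]
As $F_0\succeq I/4$, combining this with~\eqref{eq:first} gives $k/4\le\tr(QF_0)\le83\tau/\Delta$.

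\emph{Step 2: the choice of $r$.} Let $1\ge s_1\ge\dots\ge s_k$ be the eigenvalues of $(QWQ/10)^{1/2}$ on the range of $Q$. By Step 1,
\[ \sum_{r=1}^ks_r\ge\frac{\Delta k}{1050}>2\kappa k=\int_0^\infty\min\{1,(\kappa k/x)^2\}\,dx. \]
So some $r$ has $s_r>(\kappa k/r)^2$. Since $s_r\le1$, this $r$ exceeds $\kappa k$.

\emph{Step 3: the eigenvalue bound.} Write $|x|_W=(x^\top Wx)^{1/2}$. Let $x=x_1+x_2$, where $x_1$ lies in the range of $\Pi$ and $x_2$ lies in the span of the top $r$ eigenvectors of $QWQ$. Then $\|x_1\|_2\le|x|_W$, and
\[ \sqrt{10}\,s_r\|x_2\|_2\le|x_2|_W\le|x|_W+|x_1|_W\le(1+\sqrt{10})|x|_W. \]
Thus $\|x\|_2^2\le3s_r^{-2}|x|_W^2$ on a subspace of dimension $m-k+r$. The Courant--Fischer theorem completes the proof.
\end{proof}

The lemma holds for every projection, so it can be iterated with arbitrary invertible maps between the steps.

\begin{lemma}\label{lem:iterate}
Let $G_0=0$, and suppose that for all $t\ge0$,
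\[ G_{t+1}\succeq\tfrac12K\circ(\one\one^\top+S_tG_tS_t^\top),\qquad\sigma_{\min}(S_t)\ge\sigma_t,\qquad0<\sigma_t\le1. \]
If $t\ge\min\{m,\Lambda(\kappa)\}$, then $\lambda_m(G_t)\ge6^{-t}e^{-4\Lambda(\kappa)}\prod_{j<t}\sigma_j^2$.
\end{lemma}
\begin{proof}
We construct integers $k_j$ and numbers $\theta_j\le1$ such that $G_j$ has at least $m-k_j$ eigenvalues of size at least $\theta_j$. Start with $k_0=m$ and $\theta_0=1$. Given $k_j$ and $\theta_j$, there is a projection $\Pi$ of rank $m-k_j$ with $S_jG_jS_j^\top\succeq\theta_j\sigma_j^2\Pi$. Therefore
\[ G_{j+1}\succeq\tfrac12\theta_j\sigma_j^2\,K\circ(\Pi+\one\one^\top). \]
If $k_j=0$, take $k_{j+1}=0$ and $\theta_{j+1}=\theta_j\sigma_j^2/6$. Otherwise, obtain $r_j$ from Lemma~\ref{lem:expand} and take
\[ k_{j+1}=k_j-r_j,\qquad\theta_{j+1}=\tfrac16\theta_j\sigma_j^2(\kappa k_j/r_j)^4. \]
For $r\ge1$ and $x>0$ we have $1+\ln(r/x)\le r\,\omega(x)$. Since $\omega$ is decreasing, \eqref{eq:lambda} gives
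\[ \sum_{j:k_j\ge1}\Big(1+\ln\frac{r_j}{\kappa k_j}\Big)\le\sum_{j:k_j\ge1}\int_{k_{j+1}}^{k_j}\omega(\kappa x)\,dx\le\Lambda(\kappa). \]
Each logarithm is nonnegative, and each $r_j$ is at least $1$. So $k_j$ reaches zero within $\min\{m,\Lambda(\kappa)\}$ steps. The same display bounds $\theta_t$ as claimed.
\end{proof}

\subsection{A Single Position}

When no transitions occur between the groups, the logarithmic factor in $\Lambda$ can be avoided.

\begin{lemma}\label{lem:single}
If $n\ge200/\Delta$, then $\lambda_m(K^{\circ n})\ge e^{-O(n)}/m$.
\end{lemma}
\begin{proof}
Fix $i$, and choose $s$ with $b^i_s\ge1/4$. By Lemma~\ref{lem:tent}, $|y_i-s|\le3$. Let $\mathcal J=\{j\ne i:|y_j-y_i|\le100\}$, so that $|\mathcal J|\le200/\Delta\le n$. Define
\[ E_{i,l}:=\Big(\frac{b^l_s}{b^i_s}\Big)^n\prod_{j\in\mathcal J}\frac{y_l-y_j}{y_i-y_j}. \]
If $\mathcal J$ has $k$ points to the left of $y_i$ and $k'$ to the right, then
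\[ \prod_{j\in\mathcal J}|y_i-y_j|^{-1}\le\frac{\Delta^{-k-k'}}{k!\,k'!}\le e^{2/\Delta}\le e^{n/100}. \]
By~\eqref{eq:tent}, $(y_l-y_j)b^l_s=g^l_s+(s-y_j)b^l_s$. This is a linear functional of $C^l$ of norm at most $104$. Hence $E_{i,l}=\langle w_i,(C^l)^{\otimes n}\rangle$ for a vector $w_i$ of norm $e^{O(n)}$.

We have $E_{i,i}=1$, and $E_{i,l}=0$ for $l\in\mathcal J$. For any other $l$, put $d=|y_l-y_i|>100$. Then $b^l_s/b^i_s\le8/(d-3)^2\le9/d^2$ and $|y_l-y_j|\le2d$, so $|E_{i,l}|\le(20/d)^n$. For each integer $k\ge1$, at most $2n$ states have $100k<d\le100(k+1)$. Thus
\[ \sum_{l\ne i}|E_{i,l}|\le2n\sum_{k\ge1}(5k)^{-n}\le1/2. \]
It follows that every $x\in\R^m$ satisfies
\[ \tfrac12\|x\|_\infty\le\|Ex\|_\infty\le e^{O(n)}\Big\|\sum_lx_l(C^l)^{\otimes n}\Big\|_2=e^{O(n)}(x^\top K^{\circ n}x)^{1/2}.\qedhere \]
\end{proof}

\subsection{Choosing the Window}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
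\emph{The Gram matrices.} Define $G_1=K$ and $G_{t+1}=K\circ(S_tG_tS_t^\top)$, where $S_t=T^\top$ if $n$ divides $t$, and $S_t=I$ otherwise. Conditioning on successive states gives $V^\top V=G_{n\ell}$. Since $S_t\one=\one$, induction gives $S_tG_tS_t^\top\succeq\one\one^\top$ for $t\ge1$. So this sequence satisfies the hypothesis of Lemma~\ref{lem:iterate}.

For the past, let $A_j$ be the Gram matrix of the blocks $0,\dots,j$ of $U$. Then
\[ A_0=\pi\pi^\top,\qquad A_{j+1}=\pi\pi^\top+T(K^{\circ n}\circ A_j)T^\top. \]
Put $S=\diag(\pi)^{-1}T\diag(\pi)$, so that $\sigma_{\min}(S)\ge\sigma^2$. Let $G'_0=0$. Define $G'_{t+1}=K\circ(\one\one^\top+SG'_tS^\top)$ if $n$ divides $t$, and $G'_{t+1}=K\circ G'_t$ otherwise. Conjugating the recursion for $A_j$ gives
\[ U^\top U=\diag(\pi)\big(\one\one^\top+SG'_{n\ell}S^\top\big)\diag(\pi). \]
Again $G'_t\succeq\one\one^\top$ for $t\ge1$, so Lemma~\ref{lem:iterate} applies. In both sequences, at most $\ell$ of the first $n\ell$ steps use a map other than the identity. Therefore, if $n\ell\ge\min\{m,\Lambda(\kappa)\}$,
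\begin{equation}\label{eq:long}
\sigma_{\min}(U),\ \sigma_{\min}(V)\ge\exp\big(-O(n\ell+\ell L+\Lambda(\kappa))\big).
\end{equation}

Let $n_1=\lceil10^5(1+1/(cq^2))\rceil$. We distinguish two cases.

\emph{Case 1: $n_1\le c$ and $1/(cq^2)\le\Lambda(\rho)$.} Take $n=n_1$ and $\ell=1$. Then $nq\sqrt{c_0}\ge q\sqrt{nc/2}\ge200$, so $n\ge200/\Delta$. Here $G_n=G'_n=K^{\circ n}$ and $n=O(\Psi)$. Lemma~\ref{lem:single} and $\ln m\le L$ give the theorem.

\emph{Case 2: otherwise.} We first check that $\Lambda(\rho)=O(\Psi)$. This is immediate if $\Lambda(\rho)<1/(cq^2)$. If $n_1>c$, then $c=O(1/q)$, and so $\Lambda(\rho)\le\Lambda(q)\le2/q=O(1/(cq^2))$.

Take
\[ n=\min\{c,\lceil L\rceil\},\qquad\ell=\big\lceil\min\{m,\Lambda(\kappa)\}/n\big\rceil. \]
Since $L\ge\ln2$, we have $n\le2L$, and $c_0\ge\max\{1,c/(4L)\}\ge(1+c/L)/5$. Thus $\Delta\ge\min\{1,\rho/3\}$. By the properties of $\Lambda$ listed after~\eqref{eq:lambda},
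\[ \ln(1/\Delta)\le\Lambda(\kappa)=O(\Lambda(1)+\Lambda(\rho))=O(\Psi). \]
Finally, $n\ell\le2L+\Lambda(\kappa)$ and $\ell L\le L+mL/c+\Lambda(\kappa)$. Now~\eqref{eq:long} gives the theorem.
\end{proof}

\section{Lower Bound -- Proof of Theorem~\ref{thm:lower}}

Throughout this appendix, $m\ge3$ and $\sigma\le(4m)^{-3}$. The grid $1/4+q\mathbb Z$ has at least $m$ points in $[0,1]$. Choose $m$ of them as the probabilities, including the points $1/4+jq\in[1/4,3/4]$ for $0\le j\le\lfloor m/2\rfloor$.

We partition the states into \emph{clusters} of consecutive grid points, so that every cluster with more than one state lies in $[1/4,3/4]$. On a cluster of size $N$, take the orthonormal polynomials in $p$ of degrees $0,\dots,N-1$ for counting measure, and extend them by zero. Together these vectors form an orthonormal basis $\mathcal B$ of $\R^m$.

Let $O_\mu$ be the diagonal matrix with entries $\P(\bin(c,p_i)=\mu)$. For $e,e'\in\mathcal B$, put
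\[ \chi(e,e'):=\sum_{\mu=0}^c|\langle e',O_\mu e\rangle|. \]
Since $\sum_\mu O_\mu=I$, Cauchy--Schwarz gives $\chi\le1$. Also, $\chi=0$ between different clusters. Within a cluster, an observation rarely changes the degree by much.

\begin{lemma}\label{lem:decay}
Let $e,e'$ lie in a cluster of size $N\ge2$, with degrees differing by $k$. If $k>c$, then $\chi(e,e')=0$. If $\gamma>0$ and $s:=\frac12(N-1)q\sinh\gamma\le1/8$, then
\[ \chi(e,e')\le4N\exp(5cs^2-\gamma k). \]
\end{lemma}
\begin{proof}
By orthogonality, $\langle e',fe\rangle=0$ for every polynomial $f$ of degree less than $k$. This proves the first claim. The second follows from $\chi\le1$ when $\gamma<1/N$, so assume $\gamma\ge1/N$.

Let the cluster span $[\bar p-r,\bar p+r]$, where $r=(N-1)q/2$. Consider the vector of binomial probabilities at $p=\bar p+rx$, and expand it in Chebyshev polynomials of $x$, with coefficients $a_j\in\R^{c+1}$. On the ellipse $p=\bar p+r\cos(\theta+\mathrm i\gamma)$, the real part $x_0$ of $p$ lies in $[1/8,7/8]$, and the imaginary part has modulus at most $s$. The $\ell_1$ norm of the vector there is
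\[ (|p|+|1-p|)^c\le\Big(1+\frac{s^2}{2x_0(1-x_0)}\Big)^c\le\exp(5cs^2). \]
Cauchy's estimate gives $\|a_j\|_1\le2\exp(5cs^2-\gamma j)$. Chebyshev polynomials are bounded by $1$ on $[-1,1]$, so $\chi(e,e')\le\sum_{j\ge k}\|a_j\|_1$. It remains to note that $2/(1-\exp(-\gamma))\le2(1+1/\gamma)\le4N$.
\end{proof}

\subsection{From Weights to Indistinguishable Models}

Put $B:=4m\exp(L/6)$. Call a pair of weights $\eta,\eta^+:\mathcal B\to[0,\infty)$ \emph{admissible} if:
\begin{enumerate}
\item[(a)] both weights vanish on the vectors of degree zero;
\item[(b)] $\chi(e,e')\le B\exp(\eta^+(e')-\eta(e))$ for all $e,e'\in\mathcal B$;
\item[(c)] $\#\{e:\eta^+(e)\ge x\}\le\#\{e:\eta(e)\ge x\}$ for all $x>0$.
\end{enumerate}
The two weights measure how well a direction is hidden before and after an observation. Condition (c) allows the transition matrix to restore the first weight from the second.

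\begin{lemma}\label{lem:transfer}
If an admissible pair has $\eta_*:=\max\eta>0$, then every estimator as in Theorem~\ref{thm:lower} has $\ln M_{\rm tot}\ge\eta_*-L$.
\end{lemma}
\begin{proof}
Sort the vectors of positive degree once by $\eta^+$ and once by $\eta$, and match equal ranks. By (a) and (c), this defines an orthogonal matrix $A$ that permutes $\mathcal B$, fixes the vectors of degree zero, and satisfies $\eta(Ae)\ge\eta^+(e)$. In particular, $A\one=A^\top\one=\one$.

Define $\|x\|_\eta=\sum_{e\in\mathcal B}\exp(-\eta(e))|\langle e,x\rangle|$, and define $\|x\|_{\eta^+}$ likewise. By (a), each of these norms is at least $|\one^\top x|/\sqrt m$. By (b) and the choice of $A$,
\begin{equation}\label{eq:norms}
\|Ax\|_\eta\le\|x\|_{\eta^+}\le\sum_\mu\|O_\mu x\|_{\eta^+}\le mB\|x\|_\eta.
\end{equation}

\emph{The two models.} Let $e$ attain $\eta_*$. By (a), its entries sum to zero. Change its sign if necessary, so that its positive part has $\|e_+\|_2\ge1/\sqrt2$. Define the probability vectors
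\[ \nu_0=\frac\one{2m}+\frac{|e|}{2\|e\|_1},\qquad\nu_1=\frac\one{2m}+\frac{e_+}{\|e\|_1}. \]
Then $\nu_1-\nu_0=e/(2\|e\|_1)$, so $\|\nu_1-\nu_0\|_\eta\le\frac12\exp(-\eta_*)$. Set
\[ \lambda=2\sqrt m\,\sigma,\qquad T_k=(1-\lambda)\nu_k\one^\top+\lambda A\quad(k=0,1). \]
The columns of $T_k$ sum to $1$. Since $\lambda\le1/(8m)$, all its entries are at least $1/(4m)$. The same then holds for its stationary distribution $\pi_k$, which we use as the initial distribution. Moreover $T_k^{-1}=\lambda^{-1}A^\top(I-(1-\lambda)\nu_k\one^\top)$, so $\sigma_{\min}(T_k)\ge\lambda/(1+\sqrt m)\ge\sigma$. Both models satisfy Assumption~\ref{ass}.

The function $T\mapsto\|T-\frac{1-\lambda}{2m}\one\one^\top\|_F$ is $1$-Lipschitz and invariant under relabeling. Its values at $T_1$ and $T_0$ differ by at least
\[ (1-\lambda)\frac{\sqrt m}{\|e\|_1}\Big(\frac1{\sqrt2}-\frac12\Big)-2\lambda\sqrt m>\frac1{10}. \]
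A successful estimator therefore distinguishes the two models with probability at least $2/3$.

\emph{The observed laws.} For $T\in\{T_0,T_1\}$, define
\[ \Phi_t(x)=\sum_{\mu_1,\dots,\mu_t}|\one^\top TO_{\mu_t}\cdots TO_{\mu_1}x|. \]
This seminorm equals $1$ on probability vectors. Put $Z=2m^{3/2}B$. The assumption on $\sigma$ gives $Z\le1/(4\sigma)$, and hence $\lambda mB=Z\sigma\le1/4$. We claim that $\Phi_t(x)\le Z\|x\|_\eta$ for all $t$. This holds for $t=0$. By induction and~\eqref{eq:norms},
\[ \Phi_{t+1}(x)\le\sum_\mu\big(|\one^\top O_\mu x|+\lambda\Phi_t(AO_\mu x)\big)\le(\sqrt m+\lambda Z)\,mB\|x\|_\eta\le Z\|x\|_\eta. \]
Also, $\pi_k=(1-\lambda)\nu_k+\lambda A\pi_k$, so~\eqref{eq:norms} gives $\|\pi_1-\pi_0\|_\eta\le2\|\nu_1-\nu_0\|_\eta$.

For a sequence of length $t$, replace $T_0$ by $T_1$ one transition at a time, starting with the last. Then replace $\pi_0$ by $\pi_1$. Since $T_1-T_0=(1-\lambda)(\nu_1-\nu_0)\one^\top$, each of the first $t-1$ replacements changes the observed law by at most $Z\|\nu_1-\nu_0\|_\eta$ in $\ell_1$. The last changes it by at most twice that amount. Summing over all sequences, the two laws of the data are within $M_{\rm tot}Z\exp(-\eta_*)$ in $\ell_1$. A test with success probability $2/3$ needs this distance to be at least $2/3$. Hence $M_{\rm tot}\ge\sigma\exp(\eta_*)$.
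\end{proof}

\subsection{One Cluster}

\begin{lemma}\label{lem:one}
There is an admissible pair with $\eta_*\ge mL/(18c)$. There is also one with $\eta_*\ge\frac m3\arsinh\frac1{2m\rho}$. The latter quantity is $\Omega(\Lambda(\rho))$ if $m\rho\le2$, and $\Omega(1/\rho)$ if $m\rho\ge2$.
\end{lemma}
\begin{proof}
Use one cluster of size $N=\lfloor m/2\rfloor+1$, and make the other states singletons. Take $\eta(e)=\eta^+(e)=\gamma\deg e$. Then (a) and (c) hold, and $\eta_*\ge\gamma m/3$.

For $\gamma=L/(6c)$, condition (b) follows from $\chi\le1$ and the first claim of Lemma~\ref{lem:decay}. Alternatively, choose $\gamma$ so that $s=q/(8\rho)\le1/8$ in that lemma. Then $\gamma\ge\arsinh(1/(2m\rho))$ and $5cs^2\le5L/64\le L/6$, so (b) holds again. The last assertion follows because $\arsinh x$ has order $x$ for $x\le1/4$, and order $1+|\ln x|$ for $x\ge1/4$.
\end{proof}

\subsection{Many Clusters}\label{sec:many}

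It remains to obtain the factor $\ln(m\rho)$ in $\Lambda(\rho)$. We arrange clusters in levels, with geometrically more clusters at the lower levels. These provide room for the directions that an observation exposes at the higher levels.

\begin{lemma}\label{lem:many}
If $m\rho\ge2$, there is an admissible pair with $\eta_*=\Omega(\min\{1/(cq^2),\Lambda(\rho)\})$.
\end{lemma}
\begin{proof}
Since $mq\le1$, we have $c\ge3L$. Put
\[ H=\frac{\sqrt L}{130\,q\sqrt c},\qquad d=\Big\lfloor\min\Big\{\frac HL,\ \frac13\ln\frac mH\Big\}\Big\rfloor. \]
Then $1/(130\rho)\le H\le1/(100\rho)$, and therefore
\[ H(d+1)=\Omega(\min\{1/(cq^2),\Lambda(\rho)\}). \]
If $d<180$, Lemma~\ref{lem:one} suffices. So assume $d\ge180$. We construct a pair with $\eta_*=Hd$.

Let $N=\lceil4Hd\rceil$ and $\beta=L/(6H)$. Then
\[ \beta d\le1/6,\qquad\beta N\ge120,\qquad 6^dN\le5d\,6^dH\le\exp(3d)H\le m. \]
For $j=1,\dots,d$, form $6^{d-j}$ clusters of size $N$, which we call clusters of level $j$. They use at most $m/5$ states, so they fit in $[1/4,3/4]$. The other states are singletons with weight zero. Since $Nq\le1/6$, and $\sinh\gamma\le1.2\gamma$ for $\gamma\le1$, Lemma~\ref{lem:decay} gives
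\begin{equation}\label{eq:gauss}
\chi(e,e')\le4N\exp\big(a\gamma^2-\gamma|\deg e-\deg e'|\big)\quad\text{for }0<\gamma\le1,\qquad a:=2cq^2N^2.
\end{equation}
For $t\ge0$, define
\[ w(t)=\frac N4\Big(1-\exp(-t)+\frac td\Big),\qquad\gamma(t)=\frac H{w'(t)},\qquad w^+(t)=w(t)+a\gamma(t). \]
Both $w$ and $w^+$ are continuous, strictly increasing and unbounded, and $w$ is concave. Substituting the definitions gives
\begin{equation}\label{eq:shift}
\gamma(t)\le\frac{4H}N\min\{\exp(t),d\}\le1,\qquad a\gamma(t)\le\frac{\beta N}{350}\min\{\exp(t),d\}.
\end{equation}
In each cluster, let $e_i$ denote the basis vector of degree $N-1-i$. Let $t_i=w^{-1}(i)$ and $t_i^+=\min\{t\ge0:w^+(t)\ge i\}$. At level $j$, set
\[ \eta(e_i)=H(j-t_i)_+,\qquad\eta^+(e_i)=H(j-\beta-t_i^+)_+. \]
Then $\eta_*=Hd$. We check the three conditions.

\emph{Condition (a).} By~\eqref{eq:shift}, $w(d)\le w^+(d)\le N/2+N/2100<N-1$. So $t_{N-1}$ and $t_{N-1}^+$ both exceed $d$.

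\emph{Condition (b).} Consider $e_i$ and $e_k$ in one cluster. Since $\chi\le1$, we may assume $\eta(e_i)>0$. Then
\[ \eta^+(e_k)-\eta(e_i)\ge-L/6-H(t_k^+-t_i). \]
It thus suffices to show that $\chi(e_i,e_k)\le4N\exp(-H(t_k^+-t_i))$. This is clear if $t_k^+\le t_i$. Otherwise $t:=t_k^+$ is positive, so $k=w^+(t)$. Concavity of $w$ gives
\[ k-i\ge w'(t)(t-t_i)+a\gamma(t). \]
Multiplying by $\gamma(t)$ gives $\gamma(t)(k-i)-a\gamma(t)^2\ge H(t-t_i)$. Now apply~\eqref{eq:gauss} with $\gamma=\gamma(t)$.

\emph{Condition (c).} Consider the threshold $Hx$, where $x>0$, and let $j_0=\lceil x+\beta\rceil$. Only clusters of level $j\ge j_0$ contain vectors with $\eta^+\ge Hx$, so we may assume $j_0\le d$. Such a cluster has at most $w^+(j-x-\beta)+1$ vectors with $\eta^+\ge Hx$. It has at least $w(j-x)$ vectors with $\eta\ge Hx$.

The difference $w(j-x)-w(j-x-\beta)$ is always nonnegative. For $j=j_0$ it is at least $\beta w'(2)\ge\beta N/30$, because $j_0-x\le2$. Also $j-x-\beta\le j-j_0+1$. By~\eqref{eq:shift}, the count for $\eta$ minus the count for $\eta^+$ is at least
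\[ 6^{d-j_0}\bigg[\frac{\beta N}{30}-\sum_{k\ge0}6^{-k}\Big(1+\frac{\beta N}{350}\exp(k+1)\Big)\bigg]\ge6^{d-j_0}\Big[\frac{\beta N}{30}-\frac65-\frac{\beta N}{70}\Big]. \]
This is positive, since $\beta N\ge120$.
\end{proof}

\subsection{Putting It Together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let $\pi$ give mass $\sigma$ to each of states $1$ and $2$, and spread the remaining mass evenly over the other states. Compare $T=I$ with the permutation matrix that exchanges states $1$ and $2$. Both models are stationary and satisfy Assumption~\ref{ass}. Their transition matrices are at Frobenius distance $2$ under every relabeling. Their data can be coupled to agree unless some sequence starts in state $1$ or $2$. Hence $2\sigma M_{\rm tot}\ge1/3$, which gives $\ln M_{\rm tot}\ge L/2$.

Next, take the best admissible pair from Lemmas~\ref{lem:one} and~\ref{lem:many}. By~\eqref{eq:psi}, it has $\eta_*=\Omega(\Psi-L)$. Lemma~\ref{lem:transfer} now gives
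\[ \ln M_{\rm tot}\ge\max\{L/2,\ \eta_*-L\}\ge(L+\eta_*)/5=\Omega(\Psi).\qedhere \]
\end{proof}

\end{document}
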